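# Finite-sample change point estimation in highly dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change points of a piecewise stationary ergodic time series can be estimated consistently, whatever the dependence within and between the segments, but no rate of convergence is available. We ask what can be guaranteed at a fixed sample size. If the one-dimensional marginals before and after a change are $P$ and $Q$, then at every sample size $n$ the minimax probability of recovering the change point *exactly* is at least
$$1-\inf_B\Big(\sqrt{P(B^c)}+\sqrt{Q(B)}\Big)^2 .$$
This is also its limit as $n\to\infty$, and the limit is unchanged if an error of $o(n)$ and a bounded list of candidates are allowed. For bounded data with unknown distributions at distributional distance $d\in[0,2]$, the best guarantee for a bounded list is $(d-1)_+$. The threshold at $d=1$ is caused by dependence between the segments. For independent segments there is no threshold, and we find the exact value for binary data.

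## 1 Introduction

In change point estimation one observes a sequence
$$\mathbf x=X_1,\dots,X_{\pi_1},\ X_{\pi_1+1},\dots,X_{\pi_2},\ \dots,\ X_{\pi_\kappa+1},\dots,X_n$$
whose distribution changes at unknown times $\pi_1,\dots,\pi_\kappa$, and one has to find these times. Khaleghi and Ryabko [1], extending [2], showed that this can be done with error $o(n)$ when $\kappa$ is known and the segments are stationary ergodic and of linear length. Their model also allows the segments to depend on one another in any way. This freedom costs nothing in their proof.

Frequencies in an ergodic process can converge arbitrarily slowly. It is concluded from this in [1], and again in the monograph [4], that the setting admits only asymptotic guarantees. Indeed, one cannot expect an error bound that vanishes as $n$ grows. But a bound need not vanish to be informative, and two questions remain. *With what probability can a change point be found at a given sample size? Does the dependence between segments still cost nothing?*

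The main result of this paper is the exact minimax value of this probability, for any two prescribed marginals. It has three features.

- **It is attained by exact recovery.** Locating the change to within $o(n)$ is, in the worst case, no easier than finding it exactly.
- **It has a threshold.** If the marginals are at total variation distance $\delta$, the best guarantee in terms of $\delta$ is $(2\delta-1)_+$. For example, suppose that the frequency of ones falls from $3/4$ to $1/4$. However long the sample, every method can be made to miss the change by a constant fraction of $n$, with probability close to one.
- **The threshold comes from dependence between the segments.** If they are independent, the best guarantee is $\delta^2$.

We also give a version with optimal coverage for unknown distributions and multiple changes, which need not be visible in the one-dimensional marginals.

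Earlier quantitative results restrict the dependence. Minimax localisation rates are known for independent observations [6, 7], and finite-sample confidence sets for exchangeable segments [8]. Ben Hariz, Wylie and Zhang [5] obtain errors bounded in probability under polynomial decay of correlations. Gurdogan and Menz [9] prove a sharp pathwise signal-to-noise threshold for the consistency of a quasi-likelihood estimator. Their result is asymptotic, and its noise term is zero for ergodic segments. Lists of candidates were used in the ergodic setting in [3], with asymptotic guarantees. To our knowledge, no finite-sample minimax value was known under stationarity alone.

Our estimator is the classical maximiser of a cumulative sum [10]. Its analysis is a short application of the maximal ergodic inequality, in the spirit of ballot theorems for stationary sequences [11]. The main work is to show that no method does better. That proof borrows Doob's $h$-transform, the use of martingales that are extremal for a maximal inequality [12], shift-coupling [13], and the nested blocks familiar from counterexamples in ergodic theory [14].

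**Organisation.** Sections 2 and 3 fix the notation and the problem. Section 4 states the main results and explains them informally. Section 5 treats independent segments and a known number of change points. Section 6 concludes, and Section 7 contains the proofs.

## 2 Preliminaries

Observations take values in $\mathcal X=\mathbb R$. We write $a..b$ for an interval of integers and $X_{a..b}$ for $X_a,\dots,X_b$. For a stationary process distribution $\rho$ and a Borel set $B\subset\mathcal X^m$, put $\rho(B):=\rho(X_{1..m}\in B)$. A stationary process is *ergodic* if the frequency of every such $B$ converges almost surely to $\rho(B)$. Stationary processes are extended to negative times when convenient.

For measures $P,Q$, let $P\wedge Q$ be the measure whose density is the minimum of their densities. For probability measures, $\delta(P,Q):=\sup_B|P(B)-Q(B)|$.

**Definition 1 (Distributional distance [1, 16]).** Let $B^{m,l}$ be the partition of $\mathcal X^m$ into half-open dyadic cubes of side $2^{-l}$, and let $w_j:=1/(j(j+1))$. Then
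$$d(\rho_1,\rho_2):=\sum_{m,l\ge1}w_mw_l\sum_{B\in B^{m,l}}|\rho_1(B)-\rho_2(B)|\in[0,2].$$

**Proposition 1 (Maximal ergodic inequality; see [15]).** If $\xi_1,\xi_2,\dots$ is stationary and nonnegative and $y>0$, then
$$\Pr(\xi_1+\dots+\xi_j\ge yj\ \text{ for some }j\ge1)\le \mathbb E\xi_1/y .$$

The usual statement has a strict inequality inside the probability. This one follows by letting the level increase to $y$. It also applies to a stationary sequence read backwards.

## 3 Problem formulation

We use the model of [1]. A random matrix has $\kappa+1$ infinite rows, with stationary distributions $\rho_1,\dots,\rho_{\kappa+1}$. The joint distribution of the rows is arbitrary. Given $0=\pi_0<\pi_1<\dots<\pi_{\kappa+1}=n$, the $k$th segment of $\mathbf x$ consists of the first $\pi_k-\pi_{k-1}$ entries of row $k$. Put
$$\lambda_{\min}:=\min_k(\pi_k-\pi_{k-1})/n .$$
Estimators may be randomised.

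For $\kappa=1$ write $\pi:=\pi_1$. Given distributions $P\ne Q$ on $\mathcal X$, define
$$V_n(P,Q):=\sup_{\hat\pi}\ \inf\ \Pr\big(\hat\pi(\mathbf x)=\pi\big).$$
The infimum is over $\pi\in1..n-1$ and all matrices whose two rows are stationary ergodic with one-dimensional marginals $P$ and $Q$. Define $V_n^\perp(P,Q)$ in the same way, with the rows required to be independent.

A *splice* of $\rho_1$ and $\rho_2$ is a random sequence $(Z_t)_{t\in\mathbb Z}$ such that $(Z_t)_{t\le0}$ is distributed as under $\rho_1$ and $(Z_t)_{t\ge1}$ as under $\rho_2$. For each $n$ and $\pi$, the sample $X_i:=Z_{i-\pi}$, $i\in1..n$, belongs to the model. To see this, let the second row be $Z_1,Z_2,\dots$, and let the first be $Z_{1-\pi..0}$ continued according to its conditional distribution under $\rho_1$.

## 4 Main result

Define
$$V(P,Q):=1-\inf_{B}\Big(\sqrt{P(B^c)}+\sqrt{Q(B)}\Big)^2,$$
where $B$ ranges over the Borel subsets of $\mathcal X$. Taking $B=\mathcal X$ shows that $V\ge0$.

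**Theorem 1.** Let $P\neq Q$.

(i) $V_n(P,Q)\ge V(P,Q)$ for every $n\ge2$.

(ii) For every $\varepsilon>0$ and $\ell\in\mathbb N$ there are $\eta>0$ and $N_0$ with the following property. Let $\Pi\subset1..n-1$ be an interval of at least $N_0$ integers, and let $\pi$ be uniform on $\Pi$. There is a splice of two stationary ergodic processes with marginals $P$ and $Q$ such that every list $\mathcal L(\mathbf x)$ of at most $\ell$ candidates satisfies
$$\Pr\big(\operatorname{dist}(\pi,\mathcal L(\mathbf x))\le\eta|\Pi|\big)\le V(P,Q)+\varepsilon .$$
The list may use full knowledge of $\Pi$ and of the distribution of the splice.

In particular, $\lim_{n\to\infty}V_n(P,Q)=V(P,Q)$.

Since $(\sqrt p+\sqrt q)^2\le2(p+q)$, we have $V\ge(2\delta(P,Q)-1)_+$. Equality holds for the Bernoulli distributions with parameters $(1\pm\delta)/2$. Part (ii) does not contradict the consistency theorem of [1], because the processes depend on $|\Pi|$.

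Part (i) is achieved by the following operator.

**Definition 2.** For $0\le b<b'\le n$, a Borel set $B\subset\mathcal X^m$ and $c\in(0,1)$, let $\Phi_{\mathbf x}(b,b',B,c)$ be the smallest maximiser of
$$S_t:=\sum_{i=b+1}^{t}\big(\mathbb I\{X_{i..i+m-1}\in B\}-c\big),\qquad t\in b..\max\{b,\,b'-m+1\}.$$

The sum should rise before the change and fall after it. Each side can violate this, with a probability that Proposition 1 bounds independently of the length of the segment. For $m=1$, adding the two bounds and optimising gives $1-V$. Adding them looks wasteful, but Part (ii) shows that it is not.

The choice of $B$ and $c$ uses $P$ and $Q$. When nothing is known about the distributions, one can try a fixed finite family of choices and list the results. Suppose that the data lie in $[0,1]$.

**Algorithm 1 (A list of candidate change points).**

*Input:* $\mathbf x\in[0,1]^n$, $\lambda\in(0,1)$, $T\in\mathbb N$.

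1. Cut $\mathbf x$ into consecutive windows $X_{b+1..b'}$ of length $\lceil\lambda n\rceil$, the last one possibly shorter.
2. For each window, each $m,l\in1..T$, and each union $B$ of cubes of $B^{m,l}$ that meet $[0,1]^m$, compute $t:=\Phi_{\mathbf x}(b,b',B,1/2)$ and add $t,\dots,t+m-1$ to $\mathcal L$.
3. Return $\mathcal L$.

**Theorem 2.** (i) Algorithm 1 returns at most $C_T/\lambda$ candidates, where $C_T$ depends only on $T$. For all $n$ and $\kappa$, all stationary $[0,1]$-valued rows, and all change points with $\lambda_{\min}\ge\lambda$,
$$\Pr(\pi_k\in\mathcal L)\ \ge\ d(\rho_k,\rho_{k+1})-1-\frac4{T+1},\qquad k\in1..\kappa .$$

(ii) Let $D\in(0,2]$, $\varepsilon>0$ and $\ell\in\mathbb N$. There is $\eta>0$ such that the following holds for all large $n$. For every method that lists at most $\ell$ candidates, there is an instance with binary stationary ergodic rows, $\kappa=1$, $\lambda_{\min}\ge1/3$ and $d(\rho_1,\rho_2)\ge D$ on which
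$$\Pr\big(\operatorname{dist}(\pi,\mathcal L)\le\eta n\big)\le(D-1)_++\varepsilon .$$

Thus the distributional distance, used in [1] as a device for proving consistency, determines a sharp finite-sample guarantee. That guarantee is positive exactly when the distance exceeds half of its maximal value.

**Computational complexity.** Each evaluation of $\Phi_{\mathbf x}$ is one pass over a window, so Algorithm 1 takes time linear in $n$ for fixed $T$. The constant $C_T$ is very large, and we have not tried to reduce it.

## 5 Extensions: independent segments and a known number of change points

When the segments are independent, the threshold disappears.

**Theorem 3.** (i) $V_n^\perp(P,Q)\ge\delta(P,Q)^2$ for all $P\ne Q$ and $n\ge2$.

(ii) Let $P,Q$ be distributions on $\{0,1\}$ with $P(0)=p>0$, $Q(1)=q>0$ and $p+q<1$. Then
$$\inf_nV_n^\perp(P,Q)=\lim_{n\to\infty}V_n^\perp(P,Q)=\Big(\sqrt{(1-p)(1-q)}-\sqrt{pq}\Big)^2 .$$
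For $p=q$ this equals $\delta(P,Q)^2$.

The algorithm of [1] is given $\kappa$ but no lower bound on $\lambda_{\min}$, and it returns one estimate for each change. The next result is a finite-sample counterpart for known marginals. Its dependence on $\lambda_{\min}$ is of the optimal order.

**Theorem 4.** (i) Let the rows be stationary with known one-dimensional marginals $P_1,\dots,P_{\kappa+1}$, where $\delta(P_k,P_{k+1})\ge1-\beta$ for all $k$. There is an estimator, not using $\lambda_{\min}$, that for every $n$ returns all the change points exactly with probability at least $1-8\beta/\lambda_{\min}$.

(ii) Let $1\le s\le n/8$ and $N\ge2n$ be integers, and put $\beta:=s/N$. There are three independent stationary ergodic rows satisfying the hypothesis of (i) such that every estimator fails with probability at least $\beta/(16\lambda_{\min})$ for some pair of change points with $\lambda_{\min}=s/n$.

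## 6 Concluding remarks

Stationarity alone gives finite-sample guarantees for change point estimation, and their optimal value can be computed. Dependence between the segments, which is invisible in the asymptotic theory, can make this value zero.

We have not determined the exact value when the $m$-dimensional marginals are prescribed for some $m\ge2$, nor the value for independent segments on alphabets with more than two letters. The constant $N_0$ in our proof of Theorem 1 is enormous, and the true speed at which $V_n$ approaches $V$ is also left open.

## 7 Proofs

*Proof sketch for Theorem 1(ii).* Both processes are built from nested blocks. Each block has a type, and the types of its sub-blocks are drawn from a Markov kernel common to the two processes. As one zooms in on the change point, the types seen on its left and on its right form two Markov chains. Dependence between the segments lets us couple these chains as we wish.

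Suppose that the two chains have the same type at some depth. At that depth the change lies in one sub-block among very many statistically identical ones, and it cannot be found. Lemma 2 constructs chains that meet with probability almost $1-V$, and Lemma 3 builds the blocks. A random change of time then makes all the blocks of length proportional to $|\Pi|$.

We begin with the lemma behind the positive results.

**Lemma 1.** Let $\pi_{k-1}\le b\le\pi_k\le b'\le\pi_{k+1}$ with $b<b'$. Let $B\subset\mathcal X^m$, $p:=\rho_k(B^c)$ and $q:=\rho_{k+1}(B)$. Then
$$\pi_k-m<\Phi_{\mathbf x}(b,b',B,c)\le\pi_k$$
outside the union of two events. The first is determined by row $k$ and has probability at most $p/(1-c)$. The second is determined by row $k+1$ and has probability at most $q/c$.

*Proof.* Put $t^*:=\pi_k-m+1$. If $b\le t<t^*$, the blocks starting at $t+1,\dots,t^*$ lie in segment $k$. The inequality $S_t\ge S_{t^*}$ says that at least a fraction $1-c$ of them fall outside $B$. By Proposition 1, applied backwards from $t^*$, this happens for some $t$ with probability at most $p/(1-c)$.

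If $\pi_k<t\le b'-m+1$, the blocks starting at $\pi_k+1,\dots,t$ lie in segment $k+1$. The inequality $S_t\ge S_{\pi_k}$ says that at least a fraction $c$ of them fall in $B$. This happens for some $t$ with probability at most $q/c$. Outside these two events, every maximiser lies in $t^*..\pi_k$. ∎

For the lower bound we need another expression for $V$. Put
$$u(s):=(P\wedge sQ)(\mathcal X)=\min_B\big(P(B^c)+sQ(B)\big),\qquad s\geq0.$$
Since $\inf_{s>0}(1+1/s)(p+sq)=(\sqrt p+\sqrt q)^2$, we have
$$1-V(P,Q)=\inf_{s>0}\big(u(s)+u(s)/s\big).\tag{1}$$
If $P$ and $Q$ are mutually singular, then $V=1$ and Theorem 1(ii) is trivial. In Lemmas 2 and 3 we therefore assume that $u(s)>0$ for all $s>0$.

**Lemma 2.** For every $\varepsilon>0$ there are a stochastic matrix $K$ on a finite set, distributions $R_x$ on $\mathcal X$ indexed by its states, two states $a,a'$, and an integer $H$ such that:

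(a) $K(x,x)>0$ and $R_x=\sum_yK(x,y)R_y$ for every state $x$;

(b) $R_a=P$ and $R_{a'}=Q$;

(c) two $K$-chains $(A_j)_{j\ge0}$ and $(A'_j)_{j\ge0}$, started at $a$ and $a'$, can be coupled so that
$$\Pr(A_j=A'_j\text{ for some }j<H)\ge1-V(P,Q)-\varepsilon .$$

*Proof.* **Step 1: the chain.** Choose $h\le\min\{\varepsilon/3,1/2\}$ with $1/h$ an integer, and put $J:=h^{-2}$. Define
$$U_i:=P\wedge ihQ\quad(i\in0..J),\qquad U_{J+1}:=U_J,\qquad u_i:=U_i(\mathcal X).$$
Put $v_i:=u_i/(ih)$ for $i\in1..J$, and $v_{J+1}:=0$. The $u_i$ are nondecreasing and the $v_i$ are nonincreasing. The minimum of two densities is concave and nondecreasing in each of them, so
$$D_i:=U_i-\tfrac12(U_{i-1}+U_{i+1})$$
is a nonnegative measure for $i\in1..J$.

The states are $a,a',1,\dots,J$, together with an absorbing state $x^*$ attached to each of these. Set $R_a:=P$, $R_{a'}:=Q$ and $R_i:=U_i/u_i$. The transitions are as follows.

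- From $i$, move to $i\pm1$ with probability $u_{i\pm1}/(2u_i)$, where $J+1$ is identified with $J$. Otherwise move to $i^*$, with $R_{i^*}$ proportional to $D_i$.
- From $a$, move to $J$ with probability $u_J$. Otherwise move to $a^*$, with $R_{a^*}$ proportional to $P-U_J$.
- From $a'$, move to $1$ with probability $v_1$. Otherwise move to $a'^*$, with $R_{a'^*}$ proportional to $Q-U_1/h$.

Absorbing states entered with probability zero are omitted. As $u_0=0$, the chain never moves to $0$. The identity in (a) holds by construction.

**Step 2: the states visited.** A path of $k$ steps from $i$ to $j$ within $1..J$ has probability $2^{-k}u_j/u_i$. So the probability of visiting $j$ from $i$ is $u_j/u_i$ times the probability that simple random walk, reflected at $J$, reaches $j$ before $0$. The latter is $1$ for $i=J$ and $1/j$ for $i=1$. Hence
$$\Pr(A\text{ visits }j)=u_j,\qquad\Pr(A'\text{ visits }j)=v_1\frac{u_j}{ju_1}=v_j .$$
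The numbered states visited by $A$ form an interval $I..J$, and those visited by $A'$ form an interval $1..I'$. We put $I=\infty$ or $I'=0$ if the interval is empty. Thus $\Pr(I\le j)=u_j$ and $\Pr(I'\ge j)=v_j$ for $j\in1..J$.

Let $e:=\min_{j\in0..J}(u_j+v_{j+1})$, so that $e\le u_J\le1$. We have $u_j\ge u_{j+1}-h$ and $v_J\le1/(Jh)=h$. Together with (1), these give $e\ge1-V-h$.

Let $W$ be uniform on $(0,1)$ and let $W':=(e-W)\bmod1$, which is also uniform. Realise
$$I=\min\{j\in1..J:W\le u_j\},\qquad I'=\max\{j\in1..J:W'\le v_j\},$$
and draw the two paths conditionally on these values. If $W<e$, then $I\le J$ and $W>u_{I-1}$, so
$$W'=e-W<e-u_{I-1}\le v_I .$$
This means that $I'\ge I$. The paths therefore visit a common state with probability at least $e$.

**Step 3: making the visits simultaneous.** Let the chain pause with probability $1/2$ before each move from a numbered state, and with probability $1-\tau$ before the move from $a$ or $a'$. Now (a) and (b) hold, and the sets of visited states have the same distributions as before.

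Let $\tilde A,\tilde A'$ be the paths from the moment at which they leave $a,a'$. Their distributions do not depend on $\tau$. Couple them as in Step 2 and, when they have a common state, choose $j,j'$ with $\tilde A_j=\tilde A'_{j'}$.

The departure times $\sigma,\sigma'$ from $a,a'$ are geometric with parameter $\tau$. Given $(\tilde A,\tilde A')$, they can be coupled so that $\sigma+j=\sigma'+j'$ with probability $(1-\tau)^{|j-j'|}$. Each departure time remains independent of $(\tilde A,\tilde A')$, so both chains have the right distribution. By dominated convergence, for small $\tau$ they meet with probability at least $e-\varepsilon/3$. For large $H$ they meet before time $H$ with probability at least $e-2\varepsilon/3$. ∎

**Lemma 3.** For every $\varepsilon>0$ and $\ell\in\mathbb N$ there are stationary processes $\rho_1,\rho_2$ with marginals $P,Q$, a splice $Z$ of them, and $N_1$ with the following property. If $N\ge N_1$ and $r$ is uniform on $1..N$ and independent of $Z$, then a list of $\ell$ integers computed from $(Z_{i-r})_{i\in\mathbb Z}$ contains $r$ with probability at most $V(P,Q)+3\varepsilon$. Each process is a concatenation of i.i.d. words of a fixed length, with a uniform random phase.

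*Proof.* **Step 1: the processes.** Take the objects of Lemma 2, and let $\mu$ be the smallest positive entry of $K$. Put $L_H:=1$. For $j=H-1,\dots,0$, in this order, choose an integer
$$M_j\ge\ell\,\mu^{-2HL_{j+1}}/\varepsilon\tag{2}$$
and put $L_j:=M_jL_{j+1}$. Define distributions $\Gamma_{j,x}$ on words of length $L_j$ by
$$\Gamma_{H,x}:=R_x,\qquad\bar\Gamma_{j,x}:=\sum_yK(x,y)\Gamma_{j+1,y},\qquad\Gamma_{j,x}:=\bar\Gamma_{j,x}^{\otimes M_j}.$$
In other words, a word is generated by a tree. A node of depth $j$ and type $x$ has $M_j$ children, whose types are drawn independently from $K(x,\cdot)$. A leaf of type $y$ emits a symbol from $R_y$. By Lemma 2(a), each symbol of a $\Gamma_{j,x}$-word has distribution $R_x$.

Let $\rho_1$ be the concatenation of i.i.d. $\Gamma_{0,a}$-words with a uniform phase, and define $\rho_2$ likewise from $\Gamma_{0,a'}$. These processes are stationary, with marginals $P$ and $Q$.

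**Step 2: the splice.** Draw the coupled chains $A,A'$. Independently, draw independent uniform indices $o_j\in1..M_j$ for $j\in0..H-1$. Let $Y_H$ be one symbol drawn from $R_{A_H}$. For $j=H-1,\dots,0$, let $Y_j$ be the concatenation of

- $o_j-1$ independent words drawn from $\bar\Gamma_{j,A_j}$,
- the word $Y_{j+1}$,
- $M_j-o_j$ independent words drawn from $\bar\Gamma_{j,A'_j}$.

Place $Y_0$ so that the symbol $Y_H$ is at time $0$. Extend it to the left by independent $\Gamma_{0,a}$-words and to the right by independent $\Gamma_{0,a'}$-words. Call the result $Z$.

Under $\rho_1$, the path from the root to the leaf at time $0$ has independent uniform child indices, and its types form a $K$-chain started at $a$. Given these, the other subtrees of its node of depth $j$ and type $x$ produce independent $\bar\Gamma_{j,x}$-words. Thus $(Z_t)_{t\le0}$ has the distribution prescribed by $\rho_1$. The same argument with $A'$ applies to $(Z_t)_{t\ge1}$ and $\rho_2$. So $Z$ is a splice.

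**Step 3: hiding the change.** Let $o\in1..L_0$ be the position of $Y_H$ within $Y_0$. In the observed sequence, $Y_0$ starts just after position $s:=r-o$. The event $s\in0..N-L_0$ has probability at least $1-L_0/N$, which is at least $1-\varepsilon$ for $N\ge N_1:=\lceil L_0/\varepsilon\rceil$. Given any such value of $s$, the position $o$ is still uniform, so the indices $o_j$ are still independent and uniform.

Suppose that this event occurs and that the chains meet before time $H$. Let $j$ be their first meeting time and $x:=A_j=A'_j$. Reveal $s$, both chains, all indices except $o_j$, and all symbols outside $Y_j$. This determines the location of $Y_j$, and $r$ becomes a one-to-one function of $o_j$, which is still uniform.

The word $Y_j$ consists of $M_j$ independent subwords of length $L:=L_{j+1}$. The one numbered $o_j$ is $Y_{j+1}$, whose conditional distribution we call $G$. All the others have distribution $\bar\Gamma_{j,x}$.

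Every leaf type in $Y_{j+1}$ can be reached from $x$ in at most $H$ steps. By Lemma 2(a), such a type $y$ satisfies $R_y\le\mu^{-H}R_x$. Hence $G\le\mu^{-HL}R_x^{\otimes L}$. On the other hand, the tree generating a $\bar\Gamma_{j,x}$-word has at most $HL$ nodes, and they all have type $x$ with probability at least $\mu^{HL}$. Hence $\bar\Gamma_{j,x}\ge\mu^{HL}R_x^{\otimes L}$.

It follows that $G\le\mu^{-2HL}\bar\Gamma_{j,x}$. Conditionally on what was revealed, for each $i\in1..M_j$,
$$\Pr(o_j=i,\ Y_j\in\cdot\,)\le\frac{\mu^{-2HL}}{M_j}\,\bar\Gamma_{j,x}^{\otimes M_j}(\cdot).$$
Sum over the at most $\ell$ listed values of $i$ and integrate. By (2), the list contains $r$ with conditional probability at most $\varepsilon$.

The chains fail to meet before time $H$ with probability at most $V+\varepsilon$. The total probability of success is therefore at most $V+3\varepsilon$. ∎

**Proof of Theorem 1.** (i) Apply Lemma 1 with $m=1$, $b=0$ and $b'=n$. The estimator $\Phi_{\mathbf x}(0,n,B,c)$ equals $\pi$ with probability at least $1-p/(1-c)-q/c$. Now use
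$$\inf_{0<c<1}\Big(\frac p{1-c}+\frac qc\Big)=(\sqrt p+\sqrt q)^2$$
and optimise over $B$.

(ii) **Step 1: changing time.** Take $Z$ and $N_1$ from Lemma 3. Let $\omega\geq1$ be a constant to be chosen, let $N_0:=\lceil2\omega\rceil$, and put $\gamma:=\omega/|\Pi|$.

Modify each of the two processes so that at every time step, independently, it advances to its next symbol with probability $\gamma$ and otherwise repeats the current one. The resulting processes $\tilde\rho_1,\tilde\rho_2$ are stationary, with marginals $P,Q$. After an initial piece, each is a concatenation of i.i.d. words of finite mean length. All frequencies thus converge almost surely to constants, so both processes are ergodic.

Modify $Z$ in the same way, with $\tilde Z_0=Z_0$, but force an advance between times $0$ and $1$. The two halves of $\tilde Z$ have the distributions prescribed by $\tilde\rho_1$ and $\tilde\rho_2$, so $\tilde Z$ is a splice of these processes. We use the sample $X_i:=\tilde Z_{i-\pi}$.

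**Step 2: reduction to Lemma 3.** Reveal the whole sequence $(\tilde Z_{i-\pi})_{i\in\mathbb Z}$ and the set $S$ of times after which it advances. This set contains $\pi$, and it contains each other integer independently with probability $\gamma$. For $t\in F\subset\Pi$,
$$\Pr(\pi=t,\ S\cap\Pi=F)=|\Pi|^{-1}\gamma^{|F|-1}(1-\gamma)^{|\Pi|-|F|},$$
which does not depend on $t$. So, given $S$, the rank $r$ of $\pi$ in $S\cap\Pi$ is uniform on $1..N$, where $N:=|S\cap\Pi|$.

Number the intervals between consecutive elements of $S$ so that the first element of $S\cap\Pi$ ends interval $1$. Interval $i$ then carries the symbol $Z_{i-r}$. Given $S$, we are thus in the setting of Lemma 3.

**Step 3: the tolerance.** The variable $N-1$ is binomial, with mean at least $\omega/2$ and variance at most $\omega$. Choose $\omega$ so that $\Pr(N<N_1)\le\varepsilon$, and put $\eta:=\varepsilon/(4\omega)$. The probability that another element of $S$ lies within $2\eta|\Pi|$ of $\pi$ is at most $4\eta|\Pi|\gamma=\varepsilon$.

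When there is no such element, any candidate within $\eta|\Pi|$ of $\pi$ has $\pi$ as its unique nearest element of $S$. Rounding each candidate to the nearest element of $S\cap\Pi$ then gives a list of at most $\ell$ ranks containing $r$. By Lemma 3,
$$\Pr\big(\operatorname{dist}(\pi,\mathcal L)\le\eta|\Pi|\big)\le V+5\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/5$ proves (ii).

Finally, take $\ell=1$ and $\Pi=1..n-1$. An infimum over $\pi$ is at most the average over $\pi$, so $\limsup_n V_n\le V$. ∎

**Proof of Theorem 2.** (i) There are at most $\lceil1/\lambda\rceil$ windows, and the number of candidates per window is bounded in terms of $T$. Every segment has length at least $\lceil\lambda n\rceil$. Hence a window with $b\le\pi_k\le b'$ satisfies the hypothesis of Lemma 1.

Put $\Delta_{m,l}:=\sum_{B\in B^{m,l}}|\rho_k(B)-\rho_{k+1}(B)|\le2$. The pairs with $\max\{m,l\}>T$ have total weight at most $2/(T+1)$. So some $m,l\le T$ satisfy
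$$\Delta_{m,l}\ge d(\rho_k,\rho_{k+1})-4/(T+1).$$
Let $B$ be the union of the cubes of $B^{m,l}$ to which $\rho_k$ gives more mass than $\rho_{k+1}$. Then $p+q=1-\Delta_{m,l}/2$ in Lemma 1. With $c=1/2$, that lemma gives
$$\Pr(\pi_k\in\mathcal L)\ge1-2(p+q)=\Delta_{m,l}-1 .$$

(ii) Let $P,Q$ be the distributions on $\{0,1\}$ with $P(0)=Q(1)=(2-D)/4$. Then $V(P,Q)=(D-1)_+$. Every partition $B^{m,l}$ distinguishes the values $0$ and $1$ of the first coordinate. So any two processes with these marginals have $\Delta_{m,l}\ge2\delta(P,Q)=D$ for all $m,l$, and hence $d\ge D$. Apply Theorem 1(ii) with $\Pi=\lceil n/3\rceil..\lfloor2n/3\rfloor$. ∎

**Proof of Theorem 3.** For independent rows, the two events in Lemma 1 are independent. The probability of exact recovery is therefore at least
$$\Big(1-\frac p{1-c}\Big)\Big(1-\frac qc\Big)\tag{3}$$
whenever both factors are nonnegative.

For (i), choose $B$ with $1-p-q=\delta(P,Q)$ and take $c=(1-p+q)/2$. Then (3) equals $\delta(P,Q)^2/(1-(p-q)^2)\ge\delta(P,Q)^2$.

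For (ii), put $r:=\sqrt{(1-p)(1-q)/(pq)}>1$. Take $B=\{1\}$ and $c/(1-c)=(1-p)/(pr)$. The factors in (3) become $(1-p)(1-1/r)$ and $(1-q)(1-1/r)$, and their product is the stated value. It remains to bound $\limsup_nV_n^\perp$ by this product.

**Step 1: the likelihood.** Let the rows be independent stationary Markov chains on $\{0,1\}$ with transition probabilities
$$K_1(x,y)=\tau\sqrt{P(y)/P(x)},\qquad K_2(x,y)=\tau\sqrt{Q(y)/Q(x)}\qquad(x\ne y),$$
where $\tau$ is small. They are reversible and ergodic, with marginals $P$ and $Q$. Moreover,
$$K_2(1,0)=rK_1(1,0),\qquad K_1(0,1)=rK_2(0,1).\tag{4}$$
Put $g(x):=\log(K_1(x,x)/K_2(x,x))$, so that $g(1)>0>g(0)$. The square roots telescope along a path. Up to a factor independent of $t$, the likelihood of a change at $t$ is therefore
$$\Lambda_t=\phi(X_t,X_{t+1})\exp\sum_{i<t}g(X_i)\,\mathbb I\{X_i=X_{i+1}\},$$
where
$$\phi(x,y)=\frac{\sqrt{P(x)Q(y)}}{\tau}\quad(x\ne y),\qquad\phi(x,x)=\frac{\sqrt{P(x)Q(x)}}{K_2(x,x)} .$$
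For small $\tau$, the value $\phi(1,0)$ is strictly the largest.

Call $t$ a *descent* if $(X_t,X_{t+1})=(1,0)$. Suppose that $t$ is not a descent but has descents on both sides. If $X_{t+1}=1$, the next descent has strictly larger likelihood. If $X_t=X_{t+1}=0$, the previous one does.

**Step 2: the Bayes rule.** Let $\pi$ be uniform on $1..n-1$. No estimator succeeds with probability greater than $\Pr(\Lambda_\pi=\max_t\Lambda_t)$. Fix $k$. With probability tending to one as $n\to\infty$, each segment contains at least $k$ descents. In that case $\Lambda_\pi$ can be maximal only if $X_\pi=1$, $X_{\pi+1}=0$, and $\Lambda_\pi\ge\Lambda_s$ for the $k$ nearest descents $s$ on each side.

Given $X_\pi=1$ and $X_{\pi+1}=0$, the lengths of the runs read outwards from $\pi$ are independent and geometric. The values of $\log(\Lambda_\pi/\Lambda_s)$ at successive descents thus form two independent random walks, one on each side. By (4), as $\tau\to0$ the steps of both walks converge in distribution to
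$$\xi=(r-1)E-(1-1/r)E',$$
where $E,E'$ are independent standard exponential variables.

The walk with steps $\xi$ has positive drift, and $\mathbb Ee^{-\xi}=1$. If it ever becomes negative, its undershoot $O$ is exponential with mean $1-1/r$, so $\mathbb Ee^O=r$. Optional stopping shows that it becomes negative with probability $1/r$.

Letting $n\to\infty$, then $\tau\to0$, then $k\to\infty$, we obtain
$$\limsup_nV_n^\perp\le(1-p)(1-q)(1-1/r)^2.\qquad∎$$

**Proof of Theorem 4.** (i) For $k\in1..\kappa$ choose $B_k$ with $P_k(B_k^c)+P_{k+1}(B_k)\le\beta$, and put $B_0:=\emptyset$ and $B_{\kappa+1}:=\mathcal X$. Let $C_k:=B_k\setminus B_{k-1}$ and $\beta_k:=P_k(C_k^c)$. Consecutive sets $C_k$ are disjoint, $\beta_k\le2\beta$, and $\sum_k\beta_k\le\kappa\beta$.

Choose a nondecreasing labelling $f:1..n\to1..\kappa+1$ that minimises the cost $\#\{i:X_i\notin C_{f(i)}\}$, and return $\hat\pi_k:=\#\{i:f(i)\le k\}$. Let $F$ be the cost of the true labelling, so that $\mathbb EF\le2\beta n$.

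*Case 1: for some $k$, either $f>k$ throughout segment $k$ or $f<k$ throughout it.* In the first situation take the largest such $k$, which is at most $\kappa$. The next segment then begins with a label at most $k+1$, so $f=k+1$ on all of segment $k$. In the second situation, symmetrically, $f=k-1$ on all of some segment $k$.

By disjointness, the cost of $f$ is at least $\lambda_{\min}n-F$. It is also at most $F$, so $F\ge\lambda_{\min}n/2$. By Markov's inequality this has probability at most $4\beta/\lambda_{\min}$.

*Case 2: for every $k$, segment $k$ begins with a label at most $k$ and ends with a label at least $k$.* By monotonicity, $f$ equals $k$ on segment $k$, except for a prefix labelled $k-1$ and a suffix labelled $k+1$.

Relabelling a nonempty prefix or suffix of this kind as $k$ preserves monotonicity, so it cannot lower the cost. By disjointness, at least half of its observations then lie outside $C_k$. By Proposition 1, this has probability at most $2\beta_k$ at each end of segment $k$. The total is at most $4\kappa\beta\le4\beta/\lambda_{\min}$. Adding the two cases proves (i).

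(ii) Let the second row consist of ones. Let the first and third be independent copies of the periodic sequence with period $1^s0^{N-s}$ and uniform phase. Consecutive marginals are at total variation distance $1-\beta$. Take $\pi_1$ uniform on $s..n-2s$ and $\pi_2:=\pi_1+s$, so that $\lambda_{\min}=s/n$.

For $t,t'$ in this range with $t'\ge t+s$, consider the word whose ones occupy exactly $t+1..t+s$ and $t'+1..t'+s$. It has probability at least $1/(2N)$ both when $\pi_1=t$ and when $\pi_1=t'$. Indeed, one outer segment needs a prescribed phase, which has probability $1/N$. The other must contain no ones, which has probability at least $1-n/N\ge1/2$.

On this word an estimator is wrong under at least one of the two hypotheses. Distinct pairs $(t,t')$ give distinct words, and there are at least $(n-4s)^2/2\ge n^2/8$ pairs. The average probability of error is therefore at least
$$\frac1n\cdot\frac{n^2}8\cdot\frac1{2N}=\frac{\beta}{16\lambda_{\min}}.\qquad∎$$
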